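# A BOUNDED-DEFLECTION METHOD FOR LIPSCHITZ MONOTONE EQUATIONS AND THE COST OF WELL-CONDITIONED SEARCH DIRECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dai–Liao-like direction of Muhammad, Tammer, Awwal and Elster multiplies the negative residual by a symmetric matrix whose condition number, for their parameters, never exceeds 3. We ask what such a restriction costs. We study deterministic iterations $x_{k+1}=x_k+\alpha_kd_k$ for an $L$-Lipschitz equation $F(x)=0$ that evaluate $F$ only at the iterates and satisfy $\|d_k+F(x_k)\|\le\theta\|F(x_k)\|$ with $\theta\le1/2$. For strongly monotone maps with condition number $Q\ge4$, reducing the residual by a factor $\varepsilon\le1/2$ takes $\Theta\big((Q+(\theta+1/Q)^{-2})\ln(1/\varepsilon)\big)$ steps in the worst case over all dimensions. So a deflection of order $Q^{-1/2}$ is necessary and sufficient for the optimal complexity. For monotone maps with a zero within distance $R$ of $x_0$, reaching residual $\varepsilon$ takes $\Theta(K/\theta+\theta^{-2}\ln K)$ steps, where $K=LR/\varepsilon\ge8$, provided that either the step lengths or the growth of the residual are bounded. A nonincreasing sequence of deflections $\theta_k$ suffices to drive the residual to zero on all solvable monotone $L$-Lipschitz equations exactly when $\sum\theta_k^2=\infty$.

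**Keywords.** Derivative-free method; Monotone equations; Oracle complexity; Quasi-Newton direction; Sufficient descent.

## 1. INTRODUCTION

Many matrix-free methods for the system
$$F(x)=0,\tag{1.1}$$
with $F:\mathbb R^n\to\mathbb R^n$ monotone, are modelled on the quasi-Newton iteration
$$x_{k+1}:=x_k+\alpha_kd_k,\qquad d_k:=-A_kF(x_k),\qquad\alpha_k\ge0.\tag{1.2}$$
The matrix $A_k$ is safeguarded so that $d_k$ is a sufficient descent direction. Convergence is then usually obtained by adding the hyperplane projection of Solodov and Svaiter [2].

Muhammad, Tammer, Awwal and Elster [1] built their method TDLP in this way, from the memoryless BFGS update and the Dai–Liao parameter [3]. Put $s:=x_k-x_{k-1}$ and $\bar y:=F(x_k)-F(x_{k-1})+rs$. For monotone $F$, their direction corresponds to
$$A_k=\Big(c+\frac{2\|\bar y\|\|s\|}{m}\Big)I-\frac{s\bar y^T+\bar ys^T-t\,ss^T}{m},\qquad m:=\langle\bar y,s\rangle+\|s\|^2,\tag{1.3}$$
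where $c,r,t>0$. The multiple of the identity was chosen to ensure descent, but it does much more. If $c\ge\max\{1,t/2\}$, then $A_k$ has condition number at most 3, however ill-conditioned $F$ is (Remark 2.1). The direction never turns more than $30^\circ$ away from $-F(x_k)$.

This suggests the following question. *How fast can (1.2) solve a monotone equation when its matrices are this well conditioned, and how does the answer depend on the permitted turn?*

We call a deterministic iteration $x_{k+1}=x_k+\alpha_kd_k$, $\alpha_k\ge0$, a **$\theta$-method** if it evaluates $F$ only at its iterates and
$$\|d_k+F(x_k)\|\le\theta\|F(x_k)\|\quad\text{for all }k.\tag{1.4}$$
We call $\theta\in[0,1/2]$ the *deflection*. Up to scaling, (1.4) says that $A_k$ can be taken symmetric positive definite with condition number at most $(1+\theta)/(1-\theta)$. The directions of [1] correspond to $\theta=1/2$.

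Let $F$ be $L$-Lipschitz. Write $Q:=L/\mu$ if $F$ is $\mu$-strongly monotone, and $K:=LR/\varepsilon$ if $F$ has a zero within distance $R$ of $x_0$. For $\theta=0$, the forward method reduces the residual by a factor $\varepsilon$ in $O(Q^2\ln(1/\varepsilon))$ steps, and it fails on rotations. Without (1.4), the optimal complexities are of order $Q\ln(1/\varepsilon)$ and $K$; see [4, 5, 6, 7]. Chen [8] obtains $O(K^2)$ for a Tikhonov-regularized forward step and $O(K)$ for its extragradient variants, without imposing (1.4).

The closest earlier method is the reflected iteration of Popov [9]; see also [10, 11]. With a constant step of order $\theta/L$, it is a $\theta$-method with complexity $O(Q\theta^{-1}\ln(1/\varepsilon))$. Ou, Themelis and Latafat [12] study variable steps with a reflection coefficient proportional to the step ratio. Our first algorithm belongs to their family, with a different step rule and a different analysis. In minimization, (1.4) appears as a model of inexact gradients [13]. Here the deflection is a resource that the method controls. To our knowledge, its effect on the complexity of (1.1) has not been determined.

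We prove three results.

1. For strongly monotone maps with $Q\ge4$, the complexity of $\theta$-methods is $\Theta\big((Q+(\theta+1/Q)^{-2})\ln(1/\varepsilon)\big)$ for $\varepsilon\le1/2$, with no restriction on the step lengths. The cost of (1.4) is additive. At $\theta=Q^{-1/2}$, the factor $Q^{3/2}$ of the constant-step bound becomes $Q$.
2. For monotone maps and $K\ge8$, the complexity is $\Theta(K/\theta+\theta^{-2}\ln K)$ among methods with bounded steps, and also among methods with bounded residual growth. Here the cost is multiplicative. For each fixed $\theta>0$ the optimal order $K$ is still attained, whereas TDLP needs order $K^2$ iterations. For methods with neither restriction, we do not determine the dependence on $\theta$.
3. Nonincreasing deflections $\theta_k$ suffice for all solvable monotone $L$-Lipschitz equations if and only if $\sum\theta_k^2=\infty$.

Section 2 presents the algorithms and their convergence. Section 3 proves the lower bounds. Section 4 treats convex constraints and the $\ell_1$-regularized problem, and Section 5 concludes. Throughout, $\|\cdot\|$ is the Euclidean norm. Constants are not optimized.

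## 2. THE BOUNDED-DEFLECTION METHOD AND ITS GLOBAL CONVERGENCE

We first justify the claims about (1.3) and (1.4).

**Assumption 2.1.** The map $F:\mathbb R^n\to\mathbb R^n$ is monotone and $L$-Lipschitz, it has a zero, and $F(x_0)\ne0$.

We say that $F$ is $\mu$-strongly monotone if $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$.

**Remark 2.1.** In (1.3), put $a:=\|\bar y\|\|s\|/m$ and $b:=\langle\bar y,s\rangle/m\in(0,1)$. The eigenvalues of $(s\bar y^T+\bar ys^T)/m$ lie in $[b-a,b+a]$, and $\|s\|^2/m=1-b$. Hence the spectrum of $A_k$ lies in
$$[\,c+a-b,\ \ c+3a-b+t(1-b)\,].$$
The ratio of the endpoints is at most 3 when $2c\ge2b+t(1-b)$. This holds if $c\ge\max\{1,t/2\}$, and in particular for the values $c=10$, $t=0.1$ used in [1].

**Remark 2.2.** A symmetric positive definite matrix with condition number at most $(1+\theta)/(1-\theta)$ can be scaled so that $\|A-I\|\le\theta$, which gives (1.4). Conversely, let $d$ satisfy (1.4) at a point with residual $g\neq0$, and put $\varrho:=\|d+g\|/\|g\|$. There is a symmetric orthogonal $H$ with $\varrho Hg=-(d+g)$. Then $d=-(I+\varrho H)g$.

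The third term of the TDLP direction is a negative multiple of $\bar y$ whenever $\langle s,F(x_k)\rangle<0$. Our method keeps a term of this type and shortens the step whenever the term would violate (1.4).

---

**Algorithm 1: Bounded-deflection method**

**Input:** $x_0$, a step bound $0<h\le1/(100L)$, and deflections $\theta_k\in(0,1/2]$.

**Step 1:** Set $k:=0$, $g_0:=F(x_0)$, $d_0:=-g_0$ and $\alpha_0:=h$.

**Step 2:** Set $x_{k+1}:=x_k+\alpha_kd_k$, $g_{k+1}:=F(x_{k+1})$ and $y_k:=g_{k+1}-g_k$. Increase $k$ by one.

**Step 3:** With division by zero read as $+\infty$, set
$$\beta_k:=\min\Big\{2,\ \frac h{\alpha_{k-1}},\ \frac{\theta_k\|g_k\|}{\|y_{k-1}\|}\Big\},\qquad\alpha_k:=\beta_k\alpha_{k-1},\qquad d_k:=-g_k-\beta_ky_{k-1}.$$
Return to Step 2.

---

By construction, $\alpha_k\le h$ and (1.4) holds with $\theta_k$. The analysis rests on the fact that a monotone Lipschitz map can bend along a line only by dissipating. The next lemma is in the spirit of the transportation formula for enlargements [14].

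**Lemma 2.1.** *Let $F$ be monotone and $L$-Lipschitz, and let $a,b>0$. Put $y_-:=F(x)-F(x-ad_-)$, $y_+:=F(x+bd_+)-F(x)$ and $\pi_\pm:=\langle y_\pm,d_\pm\rangle\ge0$. Then*
$$\Big\|\frac{y_+}b-\frac{y_-}a\Big\|\le L\|d_+-d_-\|+2\sqrt{L\Big(\frac1a+\frac1b\Big)(\pi_++\pi_-)}.$$

*Proof.* For $v\in\mathbb R^n$, put $u:=F(x+v)-F(x)$. Monotonicity gives $\langle y_+-u,bd_+-v\rangle\ge0$ and $\langle y_-+u,ad_-+v\rangle\ge0$. Divide these by $b$ and $a$, add them, and use $\|u\|\le L\|v\|$. The result is
$$\Big\langle\frac{y_+}b-\frac{y_-}a,v\Big\rangle\le\pi_++\pi_-+L\|v\|\|d_+-d_-\|+L\Big(\frac1a+\frac1b\Big)\|v\|^2.$$
Take $v$ parallel to the vector on the left, divide by $\|v\|$, and minimize over $\|v\|>0$. $\square$

Let $\ell:=Lh\le1/100$. Define the predicted change of the residual, the prediction error and the dissipation by
$$p_k:=\beta_ky_{k-1},\qquad e_k:=y_k-p_k,\qquad\pi_k:=\langle y_k,d_k\rangle\ge0,$$
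with the conventions $p_0:=0$, $e_{-1}:=0$ and $\pi_{-1}:=\ell\|g_0\|^2$. Then
$$d_k=-g_k-p_k=-g_{k+1}+e_k.\tag{2.1}$$
The last expression shows each step as an inexact proximal step, as in [11]. Finally, put
$$V_k:=\|g_k\|^2+\|e_{k-1}\|^2+\pi_{k-1},\qquad\delta_k:=V_k-V_{k+1}.$$
Potentials based on the residual were used for constant steps in [15, 16].

**Lemma 2.2.** *Under Assumption 2.1, the following hold for all $k\ge0$:*

(i) $\frac12\|g_k\|\le\|d_k\|\le\frac32\|g_k\|$, $\ \|g_{k+1}\|\ge0.985\|g_k\|$ *and* $\|g_k\|^2\le V_k\le2\|g_k\|^2$;

(ii) $\pi_k\le2\delta_k$, $\ \|e_k\|^2\le48\ell\delta_k$ *and* $\|y_k\|^2\le5\delta_k$. *In particular, $\{V_k\}$ is nonincreasing.*

*Proof.* (i) The first claim follows from $\|p_k\|\le\frac12\|g_k\|$. Thus $\|y_k\|\le\ell\|d_k\|\le0.015\|g_k\|$, which gives the second. Moreover,
$$\|e_k\|^2+\pi_k\le(0.515^2+0.0225)\|g_k\|^2\le\|g_{k+1}\|^2.$$
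Together with $V_0=(1+\ell)\|g_0\|^2$, this gives the third.

(ii) By (2.1),
$$\|g_{k+1}\|^2-\|g_k\|^2=\|e_k-d_k\|^2-\|p_k+d_k\|^2=\|e_k\|^2-\|p_k\|^2-2\pi_k.$$
Hence
$$\delta_k=\Delta_k-2\|e_k\|^2,\qquad\Delta_k:=\|p_k\|^2+\|e_{k-1}\|^2+\pi_k+\pi_{k-1}.$$
For $k\ge1$, apply Lemma 2.1 at $x_k$ with $a=\alpha_{k-1}$ and $b=\alpha_k$, and multiply by $\alpha_k$. Since $\beta_k\le2$ and $d_k-d_{k-1}=-p_k-e_{k-1}$, we obtain
$$\|e_k\|\le\ell\|p_k+e_{k-1}\|+2\sqrt{3\ell(\pi_k+\pi_{k-1})}.$$
Therefore $\|e_k\|^2\le24\ell\Delta_k$. This also holds for $k=0$, because $\|e_0\|^2\le\ell\pi_{-1}$. It follows that $\delta_k\ge(1-48\ell)\Delta_k\ge\Delta_k/2$. The three claims follow, the last one from $\|y_k\|^2\le2\|p_k\|^2+2\|e_k\|^2\le\frac52\Delta_k$. $\square$

**Theorem 2.1.** *Let Assumption 2.1 hold, let $F$ be $\mu$-strongly monotone with $\mu>0$, and let $\theta_k\equiv\theta$. Put*
$$M:=\frac{16}{\mu h}+\frac{21}{\theta^2}.$$
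*Then Algorithm 1 satisfies, for all $N\ge0$,*
$$\|F(x_N)\|^2\le V_N\le e^{-N/M}V_0\le1.01\,e^{-N/M}\|F(x_0)\|^2.\tag{2.2}$$
*Moreover,*
$$\sum_{k\ge0}\|e_k\|\le25\sqrt{M\ell V_0}.\tag{2.3}$$

*Proof.* Let $N\ge1$ and $\Gamma:=\ln(V_0/V_N)$, so that $\sum_{k<N}\delta_k/V_k\le\Gamma$. Call step $k$ *full* if $\alpha_k=h$, and *short* otherwise. We count both kinds among the first $N$ steps.

At a full step, $2\delta_k\ge\pi_k\ge\mu h\|d_k\|^2\ge\mu hV_k/8$. So there are at most $16\Gamma/(\mu h)$ full steps.

For $k\ge1$, put $\chi_k:=\|y_{k-1}\|/(\theta\|g_k\|)$. At a short step, $\beta_k=\min\{2,1/\chi_k\}$. Since $\log_2u\le u^2/2$ for $u>0$, this gives $\log_2\beta_k\ge1-2\chi_k^2$. At a full step, $\log_2\beta_k\ge0$. On the other hand,
$$\sum_{k=1}^{N-1}\log_2\beta_k=\log_2(\alpha_{N-1}/h)\le0.$$
So the number of short steps is at most $2\sum_{k=1}^{N-1}\chi_k^2$. By Lemma 2.2, $\|g_k\|^2\ge0.485V_{k-1}$, and hence $\chi_k^2\le10.5\,\theta^{-2}\delta_{k-1}/V_{k-1}$. There are therefore at most $21\Gamma/\theta^2$ short steps.

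Adding the two counts gives $N\le M\Gamma$, which is (2.2).

For (2.3), split the indices into consecutive blocks of length $\lceil M\rceil\le2M$. By the Cauchy–Schwarz inequality, Lemma 2.2(ii) and (2.2), block $i\ge0$ contributes at most $\sqrt{96M\ell V_0}\,e^{-i/2}$. Summing over $i$ completes the proof. $\square$

The algorithm does not use $\mu$. It also works without strong monotonicity, even when the deflections vanish.

**Theorem 2.2.** *Let Assumption 2.1 hold. If $\{\theta_k\}$ is nonincreasing and $\sum\theta_k^2=\infty$, then Algorithm 1 satisfies $\|F(x_k)\|\to0$.*

*Proof.* We have $\alpha_k\ge\theta_kh$ by induction. Indeed, the three candidates for $\alpha_k$ are $2\alpha_{k-1}$, $h$, and a number that is at least $\theta_k\|g_k\|/(L\|d_{k-1}\|)\ge\theta_kh$.

Suppose that the conclusion fails. By Lemma 2.2, $\|g_k\|\ge\gamma$ for some $\gamma>0$ and all $k$, and $\sum\|e_k\|^2<\infty$. Let $\hat x$ be a zero and put $r_k:=\|x_k-\hat x\|$. By (2.1), $x_{k+1}+\alpha_kg_{k+1}=x_k+\alpha_ke_k$. Since $\langle g_{k+1},x_{k+1}-\hat x\rangle\ge0$,
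$$r_{k+1}^2+\alpha_k^2\gamma^2\le(r_k+\alpha_k\|e_k\|)^2\le\Big(1+\frac{4\|e_k\|^2}{\gamma^2}\Big)r_k^2+\frac{\alpha_k^2\gamma^2}4+h^2\|e_k\|^2.$$
Hence $\{r_k\}$ is bounded, and summation gives $\sum\alpha_k^2<\infty$. This contradicts $\alpha_k\ge\theta_kh$. $\square$

To obtain the optimal order for monotone maps, we use the familiar device of regularizing toward $x_0$; compare [5, 6, 8]. Here the weight is halved whenever the regularizing term would use up too much of the deflection.

---

**Algorithm 2: Anchored bounded-deflection method**

**Input:** $x_0$, $L$, $\theta\in(0,1/2]$ and an integer $j_0\ge0$. Set $j:=j_0$ and $z_j:=x_0$.

**Step 1:** Set
$$\mu_j:=2^{-j}\theta L,\qquad\nu_j:=2^{-j}/\theta,\qquad h_j:=10^{-4}L^{-1}\min\{1,1/\nu_j\},$$
and $G_j(x):=F(x)+\mu_j(x-x_0)$.

**Step 2 (stage $j$):** Start Algorithm 1 afresh at $z_j$ for the $2L$-Lipschitz map $G_j$, with step bound $h_j$ and deflection $\theta/3$. Stop if a zero of $F$ is met. Otherwise take steps as long as the current point $x$ satisfies
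$$\mu_j\|x-x_0\|\le\tfrac\theta3\|F(x)\|.\tag{2.4}$$

**Step 3:** Let $z_{j+1}$ be the first point that violates (2.4), possibly $z_j$ itself. Increase $j$ by one and return to Step 1.

---

Under (2.4), each direction satisfies
$$\|d+F(x)\|\le\tfrac\theta3\|G_j(x)\|+\tfrac\theta3\|F(x)\|\le\theta\|F(x)\|.$$
So Algorithm 2 is a $\theta$-method. We number its iterates consecutively across the stages.

**Theorem 2.3.** *Let Assumption 2.1 hold, and let $\hat x$ be a zero with $\|x_0-\hat x\|\le R$. Let $j_0$ satisfy $\|F(x_0)\|\le2^{-j_0}LR$; the choice $j_0=0$ always does. Then Algorithm 2 has the following properties.*

(i) *If $K=LR/\varepsilon\ge2$, it reaches $\|F(x_k)\|\le\varepsilon$ within $C(K/\theta+\theta^{-2}\ln K)$ steps, where $C$ is an absolute constant.*

(ii) *For all $k$, $\|F(x_k)\|\le144\cdot2^{-j_0}LR$. For the largest admissible $j_0$, this is at most $288\|F(x_0)\|$.*

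(iii) *It stops at a zero of $F$, or its iterates converge to one.*

*Proof.* Theorem 2.1 applies in stage $j$, with $\ell_j=2Lh_j$ and
$$M_j=\frac{16}{\mu_jh_j}+\frac{189}{\theta^2}\le1.61\cdot10^5\,\theta^{-2}\max\{1,1/\nu_j\}.\tag{2.5}$$

*Residuals within a stage.* Wherever a step is taken, (2.4) gives $\frac56\|F\|\le\|G_j\|\le\frac76\|F\|$. During that step, $\|G_j\|$ falls by at most a factor $0.985$ and $\|F\|$ grows by at most a factor $1.001$. So $\|G_j\|\ge0.8\|F\|$ at the new point. By (2.2), the point $x$ reached after $i$ steps of stage $j$ satisfies
$$\|F(x)\|\le2e^{-i/(2M_j)}\|F(z_j)\|.\tag{2.6}$$

*Distances.* Let $\rho_j$ be the maximum of $R$ and of $\|x_k-\hat x\|$ over the iterates up to $z_j$. Then
$$\|F(z_j)\|\le12\cdot2^{-j}L\rho_j.\tag{2.7}$$
For $j=j_0$ this is assumed. For $j>j_0$ it holds because $z_j$ violates (2.4) for stage $j-1$ and $\|z_j-x_0\|\le2\rho_j$.

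For a step of stage $j$, put $t_k:=\alpha_k\mu_j$. By (2.1), $x_{k+1}=x_k-\alpha_kG_j(x_{k+1})+\alpha_ke_k$. For every zero $u$ of $F$, monotonicity then gives
$$(1+t_k)\|x_{k+1}-u\|^2\le\langle x_k-u+t_k(x_0-u)+\alpha_ke_k,\ x_{k+1}-u\rangle.\tag{2.8}$$
Taking $u=\hat x$, we find
$$\max\{R,\|x_{k+1}-\hat x\|\}\le\max\{R,\|x_k-\hat x\|\}+\alpha_k\|e_k\|.$$
In a nonempty stage, (2.7) shows that the initial potential $V_0$ of the stage satisfies $\sqrt{V_0}\le15\,\theta\nu_jL\rho_j$. Also, (2.5) gives $\sqrt{M_j\ell_j}\le5.7\,\theta^{-1}\nu_j^{-1/2}$. By (2.3),
$$\sum_{k\text{ in stage }j}\alpha_k\|e_k\|\le25h_j\sqrt{M_j\ell_jV_0}\le\tfrac14\min\{\nu_j,1/\nu_j\}^{1/2}\rho_j.$$
The numbers $\nu_j$ halve from stage to stage, so $\sum_j\min\{\nu_j,1/\nu_j\}^{1/2}<7$. Consequently,
$$\rho_j\le e^{7/4}R\le6R,\qquad\|F(z_j)\|\le72\cdot2^{-j}LR,\qquad\sum_k\alpha_k\|e_k\|<\infty.\tag{2.9}$$
Together with (2.6), this proves (ii).

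*Proof of (i).* Suppose that $\|F(x_k)\|>\varepsilon$ for all $k\le N$. By (2.9), the first $N$ steps occur in stages $j\le J:=\log_2(72K)$. Put
$$\lambda_j:=\ln\big(2\|F(z_j)\|/\|F(z_{j+1})\|\big),$$
with $x_N$ in place of $z_{j+1}$ in the last of these stages. By (2.6), $\lambda_j\ge0$ and stage $j$ contains at most $2M_j\lambda_j$ of these steps.

Telescoping gives $\sum_j\lambda_j\le(J+1)\ln2+\ln K$. By (2.9), $\lambda_j\le(J+1-j)\ln2$, so $\sum_j2^j\lambda_j=O(2^J)=O(K)$. Since $M_j=O(\theta^{-2}+2^j/\theta)$, claim (i) follows.

*Proof of (iii).* Suppose that the algorithm does not stop. Each stage is finite: otherwise (2.6) and (2.4) would give $F(x_k)\to0$ and $x_k\to x_0$, contrary to $F(x_0)\ne0$. Only finitely many consecutive stages are empty, since $\mu_j\to0$. Hence $F(x_k)\to0$ by (2.6) and (2.9). The iterates are bounded, and all their cluster points are zeros.

If $\sum t_k<\infty$, then (2.8) and (2.9) show that $\|x_k-u\|$ converges for every zero $u$. Taking for $u$ a cluster point proves convergence.

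If $\sum t_k=\infty$, let $u$ be the projection of $x_0$ onto the closed convex set of zeros. Then $\limsup_k\langle x_0-u,x_k-u\rangle\le0$. Fix $\eta>0$ and put $a_k:=\max\{\|x_k-u\|^2-\eta,0\}$. For large $k$, (2.8) gives
$$a_{k+1}\le\frac{a_k}{1+2t_k}+O(\alpha_k\|e_k\|).$$
So $a_k\to0$. Since $\eta$ is arbitrary, $x_k\to u$. $\square$

## 3. LOWER BOUNDS AND OPTIMALITY

The *complexity* of a problem class is the least $N$ for which some $\theta$-method meets the target at one of $x_0,\dots,x_N$, for every problem of the class in every dimension. The method may know all parameters of the class.

The first obstruction is geometric. It persists even if $F$ is known completely.

**Lemma 3.1.** *Let $F$ be $L$ times the rotation of $\mathbb R^2$ through the angle $\pi/2-\psi$, where $0\le\psi\le\arcsin(1/4)$. Then $F$ is $L$-Lipschitz and $(L\sin\psi)$-strongly monotone. Every step satisfying (1.4) obeys*
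$$\|F(x_{k+1})\|^2\ge\big(1-(\theta+\sin\psi)^2\big)\|F(x_k)\|^2.$$
*If $\theta+\sin\psi>0$, reducing the residual by a factor $\varepsilon$ takes at least $(\theta+\sin\psi)^{-2}\ln(1/\varepsilon)$ steps.*

*Proof.* The angle between $d_k$ and $-x_k$ is at least $\pi/2-\psi-\arcsin\theta>0$. So every point of the ray $x_k+\mathbb R_+d_k$ has norm at least $\cos(\psi+\arcsin\theta)\|x_k\|$. Now use $\|F(x)\|=L\|x\|$ and $\sin(\psi+\arcsin\theta)\le\theta+\sin\psi$. The last claim follows from $-\ln(1-u)\le2u$ on $[0,9/16]$. $\square$

The second obstruction is lack of information. The next two lemmas are versions of classical results [4, 7], proved here in the form we need.

**Lemma 3.2.** *Let $B\in\mathbb R^{m\times m}$ and $b\in\mathbb R^m$. Put $\mathcal K_k:=\operatorname{span}\{b,\dots,B^{k-1}b\}$, and suppose that $\dim\mathcal K_{N+1}=N+1$. For $n\ge m+N$ and any deterministic method, there is a linear isometry $Z:\mathbb R^m\to\mathbb R^n$ with the following property. On*
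$$F(x):=x-x_0+Z\big((B-I)Z^T(x-x_0)+b\big),$$
*the iterates satisfy $w_k:=Z^T(x_k-x_0)\in\mathcal K_k$ for all $k\le N$.*

*Proof.* Take an orthonormal basis $f_1,\dots,f_m$ whose first $k$ vectors span $\mathcal K_k$, for each $k\le N+1$. Once $x_k$ is known, choose a unit vector $Zf_{k+1}$ orthogonal to $Zf_1,\dots,Zf_k$ and to $x_1-x_0,\dots,x_k-x_0$. After $x_N$, choose the remaining images in the same way. Then $w_k\in\mathcal K_k$, and $F(x_k)$ involves only $Zf_1,\dots,Zf_{k+1}$. So the later choices do not alter the earlier answers. $\square$

The linear part of this map is orthogonally equivalent to $B\oplus I$, and $Z^TF(x_k)=Bw_k+b$.

**Lemma 3.3.** *For $Q\ge4$, every deterministic method needs at least $\frac Q4\ln(1/\varepsilon)$ steps in the worst case to reduce the residual of a $\mu$-strongly monotone $L$-Lipschitz map by a factor $\varepsilon$.*

*Proof.* Scale so that $L=2$. Then $\mu=2/Q\le1/2$; put $q:=1-\mu$. Let $m=N+1$ and $b=(1,0,\dots,0)^T$. Let $B$ be lower bidiagonal, with diagonal $(2\mu,1,\dots,1)$ and subdiagonal $-(\sqrt{2q\mu},q,\dots,q)$. Clearly $\|B\|\le2$. The inequalities
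$$\sqrt{2q\mu}\,w(1)w(2)\le\mu w(1)^2+\tfrac q2w(2)^2,\qquad2w(i)w(i+1)\le w(i)^2+w(i+1)^2$$
give $\langle Bw,w\rangle\ge\mu\|w\|^2$.

Define $v(1):=1$ and $v(i):=\sqrt{2\mu/q}\;q^{2-i}$ for $i\ge2$. Then $v$ is orthogonal to the first $N$ columns of $B$, and
$$\|v\|^2=1+\frac{2q}{1+q}(q^{-2N}-1)\le q^{-2N}.$$
For the map of Lemma 3.2 and $k\le N$, we have $\langle Bw_k+b,v\rangle=1$. Hence $\|F(x_k)\|\ge q^N\ge e^{-4N/Q}$, whereas $\|F(x_0)\|=1$. $\square$

**Theorem 3.1.** *Let $Q=L/\mu\ge4$, $0\le\theta\le1/2$ and $0<\varepsilon\le1/2$. The complexity of reaching $\|F(x_k)\|\le\varepsilon\|F(x_0)\|$ by $\theta$-methods, on $\mu$-strongly monotone $L$-Lipschitz maps, is*
$$\Theta\Big(\big(Q+(\theta+1/Q)^{-2}\big)\ln\frac1\varepsilon\Big),$$
*with absolute constants.*

*Proof.* The lower bound follows from Lemma 3.3 and from Lemma 3.1 with $\sin\psi=1/Q$. For $\theta\ge1/Q$, the upper bound is Theorem 2.1 with $h=1/(100L)$. For $\theta<1/Q$, use $x_{k+1}=x_k-(\mu/L^2)F(x_k)$. This map is a $\sqrt{1-Q^{-2}}$-contraction, so the step lengths, and hence the residuals, shrink by that factor. $\square$

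For monotone maps, the two obstructions interact. The hard example is a discrete transport equation. Its error is a wave that travels while it is being damped, and the damping is slow because of (1.4). The wave cannot travel beyond the coordinates that the method has discovered.

**Lemma 3.4.** *Let $\Lambda\ge1$, $K=LR/\varepsilon\ge8$, $W:=\lfloor K/8\rfloor$ and $\theta W\ge1$. Consider a $\theta$-method that, on every monotone $L$-Lipschitz map with a zero within distance $R$ of $x_0$, reaches residual $\varepsilon$ within $N$ steps and keeps $\|F(x_k)\|\le\Lambda\|F(x_0)\|$. Then*
$$N+3W\ge\frac{3W}{320\Lambda^2\theta}.$$

*Proof.* Scale so that $L=2$ and $\varepsilon=1/4$. Then $R\ge W$. Put $S:=3W+N$ and $m:=S+1$. Let $U$ be the shift on $\mathbb R^m$, so that $(Uu)(i)=u(i-1)$ with $u(0):=0$. Then $B:=I-U$ is monotone and $\|B\|\le2$. Put
$$u_0(i):=\frac{\max\{0,\min\{i,2W-i\}\}}{\sqrt{2W}},\qquad b:=Bu_0.$$
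Then $\|b\|=1$ and $\|u_0\|\le W$. The map of Lemma 3.2 therefore has $\|F(x_0)\|=1$ and a zero within distance $R$ of $x_0$.

Let $u_k:=u_0+w_k$. This vector is supported in $[1,2W+k]$, and $\|Bu_k\|\le\|F(x_k)\|\le\Lambda$. Define
$$v_k:=(I-U^W)u_k=(I+U+\dots+U^{W-1})Bu_k.$$
It is supported in $[1,3W+k]$, and $\|v_k\|\le W\|F(x_k)\|$. The entries of $v_0$ in $[1,W]$ and $[2W,3W-1]$ give $\|v_0\|^2\ge W^{-1}\sum_{i\le W}i^2\ge W^2/4$. So there is a first index $N'$ with $\|v_{N'}\|\le W/4$, and $1\le N'\le N$.

Since $I-U^W$ commutes with $B$ and has norm at most 2, condition (1.4) gives
$$v_{k+1}=v_k-\alpha_k(Bv_k+\xi_k),\qquad\|Bv_k\|\le2\Lambda,\qquad\|\xi_k\|\le2\theta\Lambda.$$
Let $X:=\operatorname{diag}(1,\dots,m)$. For $v$ with $v(m)=0$, summation by parts gives
$$2\langle Bv,v\rangle=\|Bv\|^2,\qquad2\langle Bv,Xv\rangle=\langle Bv,XBv\rangle-\|v\|^2.$$
Put $\sigma_k:=\alpha_k(4\Lambda^2+4\theta\Lambda\|v_k\|)$. We expand two quadratic forms and drop the nonnegative terms in $\alpha_k^2$. For $k<N'$, this yields
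$$\|v_{k+1}\|^2\ge\|v_k\|^2-\sigma_k,\tag{3.1}$$
$$\langle v_{k+1},Xv_{k+1}\rangle\ge\langle v_k,Xv_k\rangle+\alpha_k\|v_k\|^2-S\sigma_k.\tag{3.2}$$
For these $k$ we have $\|v_k\|>W/4$, so
$$\sigma_k\le\alpha_k\|v_k\|^2\Big(\frac{64\Lambda^2}{W^2}+\frac{16\theta\Lambda}W\Big)\le\frac{\alpha_k\|v_k\|^2}T,\qquad T:=\frac W{80\Lambda^2\theta}.$$
By (3.1), $\sum_{k<N'}\sigma_k\ge3W^2/16$. If $T\ge S$, summing (3.2) gives
$$\frac{SW^2}{16}\ge\langle v_{N'},Xv_{N'}\rangle\ge(T-S)\frac{3W^2}{16}.$$
Thus $S\ge3T/4$, and this is trivially true if $T<S$. $\square$

**Theorem 3.2.** *Let $K=LR/\varepsilon\ge8$, $0<\theta\le1/2$ and $\Lambda\ge288$. Consider the target $\|F(x_k)\|\le\varepsilon$, for monotone $L$-Lipschitz maps with a zero within distance $R$ of $x_0$. The complexity is*
$$\Theta\big(K/\theta+\theta^{-2}\ln K\big),$$
*with constants depending only on $\Lambda$, in each of the following classes:*

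(a) *$\theta$-methods with $\alpha_k\le\Lambda/L$ for all $k$;*

(b) *$\theta$-methods with arbitrary step lengths and $\|F(x_k)\|\le\Lambda\|F(x_0)\|$ for all $k$.*

*Among all $\theta$-methods, the complexity is at least $\max\{K/12,\ \theta^{-2}\ln K\}$.*

*Proof.* Algorithm 2, with the largest admissible $j_0$, lies in both classes. So Theorem 2.3 gives the upper bounds.

Lemma 3.1 with $\psi=0$ and $\|x_0\|=R$ gives the lower bound $\theta^{-2}\ln K$. Next, apply Lemma 3.3 with $\mu=2\varepsilon/R$ and reduction factor $1/2$, scaled so that $\|F(x_0)\|=2\varepsilon$. The zero lies within distance $R$, and $Q=K/2$. This gives the lower bound $K\ln2/8\ge K/12$.

For (a), let $F$ be $\omega:=2\varepsilon/R$ times the rotation through $\pi/2$, and let $\|x_0\|=R$. Since $\langle F(x_k),x_k\rangle=0$, (1.4) gives $\langle x_{k+1},x_k\rangle\ge(1-\alpha_k\theta\omega)\|x_k\|^2$. Hence $\|x_{k+1}\|\ge(1-2\Lambda\theta/K)\|x_k\|$. The norm must be halved, which takes at least $K/(4\Lambda\theta)$ steps.

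For (b), note that $K/16\le W\le K/8$. If $\theta W<1$, then $\theta^{-2}\ln K\ge K/(16\theta)$. Otherwise, Lemma 3.4 and the bound $K/12$ together give $\Omega(K/\theta)$. $\square$

**Corollary 3.1.** *Let $\{\theta_k\}\subset(0,1/2]$ be nonincreasing. Some method with deflections $\theta_k$ achieves $F(x_k)\to0$ on all solvable monotone $L$-Lipschitz equations if and only if $\sum\theta_k^2=\infty$.*

*Proof.* Sufficiency is Theorem 2.2. If the sum is finite, Lemma 3.1 with $\psi=0$ gives $\|F(x_k)\|^2\ge\|F(x_0)\|^2\prod_{i\ge0}(1-\theta_i^2)>0$ for all $k$. $\square$

**Remark 3.1.** Run TDLP with fixed parameters and no constraint on the rotation used for (a), with $L=1$. Its trial points satisfy $\|w_k-x_k\|\le C\omega\|x_k\|$, where $C$ depends only on the parameters [1, proof of Theorem 2.1]. Every separating hyperplane passes through the origin, so $\|x_{k+1}\|^2\ge(1-C^2\omega^2)\|x_k\|^2$. Thus TDLP needs $\Omega(K^2)$ iterations as $K\to\infty$. Algorithm 2 needs $O(K)$, with directions that are just as well conditioned.

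## 4. APPLICATIONS TO CONVEX CONSTRAINTS AND THE $\ell_1$-REGULARIZED PROBLEM

Let Assumption 2.1 hold, and suppose that a closed convex set $\Psi$ contains a zero $\hat x$ of $F$. If $F$ is $\mu$-strongly monotone, it suffices to project once at the end, because $\|P_\Psi(x_k)-\hat x\|\le\|F(x_k)\|/\mu$.

In general, put $\tilde F:=F+L(I-P_\Psi)$. This map is monotone and $2L$-Lipschitz, and
$$\langle\tilde F(x),x-\hat x\rangle\ge L\operatorname{dist}(x,\Psi)^2.$$
Its zeros are therefore exactly the zeros of $F$ in $\Psi$. By Theorem 2.3, Algorithm 2 applied to $\tilde F$ converges to a solution of the constrained problem. The deflection and the residual are then measured by $\tilde F$, and the iterates need not be feasible.

Following [17], the problem $\min_x\tau\|x\|_1+\frac12\|Ax-b\|^2$ with $\tau>0$ is treated in [1] through the equation
$$F(z):=\min\{z,Dz+c\}=0,$$
where $D=[A,-A]^T[A,-A]$ and $c=\tau(1,\dots,1)^T-[A,-A]^Tb$. Replacing $(A,b,\tau)$ by $(\sigma A,\sigma b,\sigma^2\tau)$, $\sigma>0$, does not change the minimizers. So we may assume $\|A\|\le1$, and then $0\preceq D\preceq2I$. The map $z-F(z)=\max\{z-Dz-c,0\}$ is nonexpansive, so $F$ is monotone and 2-Lipschitz. For every fixed $\theta\in(0,1/2]$, Algorithm 2 therefore reaches $\|F(z_k)\|\le\varepsilon$ in $O(1/\varepsilon)$ steps, and its iterates yield a minimizer in the limit.

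## 5. THE CONCLUSION

For Lipschitz strongly monotone equations, confining the directions as tightly as the safeguard of [1] does costs only a constant factor. The optimal complexity survives until the condition number of the matrices falls to $1+\Theta(Q^{-1/2})$. For Lipschitz monotone equations, the leading term is multiplied by $1/\theta$ whenever the steps or the growth of the residual are bounded.

One case remains open. For monotone equations and methods that allow both arbitrarily long steps and arbitrarily large residuals, our bounds on the leading term are only $\Omega(K)$ and $O(K/\theta)$. The algorithms use the Lipschitz constant, and we have not tested them numerically.
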